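# Hardness of Approximating Sparse Navigable Graphs in Dimension $\sqrt{\log n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigable graph on a point set is one in which greedy search reaches every data point from every start. Conway et al. approximate the sparsest such graph on $n$ points within a factor $O(\log n)$ in nearly quadratic time. They show that this factor is necessary in Euclidean space of polynomial dimension unless $\mathrm P=\mathrm{NP}$, and they conjecture that polylogarithmic dimension suffices.

We prove the conjecture and locate the dimension at which logarithmic hardness begins. Minimizing the number of edges within a factor $\Omega(\log n)$ is NP-hard in dimension $\log n$. The same factor is out of reach in dimension $\sqrt{\log n}$ unless NP has quasi-polynomial time algorithms. More generally, under the randomized Exponential Time Hypothesis, the best polynomial-time approximation ratio in $\mathbb R^d$ is
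$$\Theta\big(\min(d^2,\log n)\big)$$
whenever $d$ exceeds a sufficiently large multiple of $\log\log n$. The hard point sets are in general position and have polynomially bounded integer coordinates.

The upper bound follows from standard $\varepsilon$-net rounding. For the lower bound, we construct set cover instances on dyadic boxes whose gap is proportional to the dimension times the logarithm of the number of boxes.

## 1 Introduction

Many nearest neighbor search systems store a directed graph on the data and answer a query by walking greedily towards it. The size of the index is the number of edges, and the cost of a step is the degree of the current vertex. One therefore wants the sparsest graph on which the walk still works.

### 1.1 Sparse Navigable Graphs

The usual minimal requirement is that the walk succeeds whenever the query is a data point.

**Definition 1 (Navigable Graph).** Let $P\subset\mathbb R^d$ be finite. A directed graph on $P$ is *navigable* if for all distinct $p,q\in P$ there is an edge $(p,p')$ with $\|p'-q\|<\|p-q\|$. We write $\mathsf{OPT}(P)$ for the least number of edges in such a graph.

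We say that $P$ is in *general position* if no point of $P$ is equidistant from two others. For such sets, the worst-case value of $\mathsf{OPT}(P)$ over all dimensions is $\Theta(n^{3/2})$ [DGM+24, CDF+25, WD26]. A particular data set may need far fewer edges, which leads to the problem of approximating its own optimum.

### 1.2 Approximation and Dimension

Conway et al. [CDF+25] and Khanna, Padaki and Waingarten [KPW25] observed that choosing the out-neighbors of a point is a set cover problem. Both papers give an $O(\log n)$-approximation and show that an $o(\log n)$-approximation is NP-hard. The algorithm of [CDF+25] takes $\tilde O(n^2)$ time on inputs in general position. Chen and Zhang [CZ26] have since removed that assumption and extended the bound to $\alpha$-navigability.

The hard instances of [KPW25] are general metrics, and the Euclidean ones of [CDF+25] have dimension polynomial in $n$. In low dimension, [CDF+25] prove two weaker bounds:

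- In dimension $(\log n)^{1+\varepsilon}$, they obtain a factor that is a small power of $\log n$, with exponent at most $\varepsilon/4$, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.
- In dimension $O(\log n)$, they obtain NP-hardness of any constant factor. The hidden constant in the dimension depends on the factor.

To our knowledge these are the best previous bounds. Conway et al. conjecture that the full logarithmic factor is hard in polylogarithmic dimension. We study the more precise question:

> *How low must the dimension be before the $O(\log n)$ approximation ratio can be improved?*

### 1.3 Our Results

Our main result is one reduction that covers a wide range of dimensions. Logarithms are to base two.

**Theorem 1.** *There are constants $c,C>0$ and a deterministic algorithm with the following property. Its input is a 3CNF formula $\varphi$ with $N\ge2$ clauses and integers $d\ge C\log N$ and $n\ge 2^d$. In time $n^{O(1)}$ it outputs a number $\tau$ and a set $P$ of $n$ points in general position in $\mathbb R^d$, with integer coordinates of magnitude $n^{O(1)}$, such that:*

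- *if $\varphi$ is satisfiable, then $\mathsf{OPT}(P)\le\tau$;*
- *otherwise, $\mathsf{OPT}(P)>c\min(d^2,\log n)\cdot\tau$.*

Different choices of $n$ give the following statements. By *randomized ETH* we mean the hypothesis that, for some $\varepsilon>0$, 3SAT on $v$ variables has no bounded-error algorithm running in time $O(2^{\varepsilon v})$.

**Corollary 1.1.** *With $c,C$ as in Theorem 1, the following hold for $n$-point sets in general position.*

1. *In dimension $\lfloor\log n\rfloor$, approximating $\mathsf{OPT}(P)$ within $c\log n$ is NP-hard.*
2. *In dimension $\lfloor\sqrt{\log n}\rfloor$, no deterministic polynomial-time algorithm has ratio $c\log n$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$.*
3. *Let $d=d(n)$ be computable in time $n^{O(1)}$, with $4C\log\log n\le d\le n^{O(1)}$. Under randomized ETH, no randomized polynomial-time algorithm has ratio $c\min(d^2,\log n)$ in dimension $d$.*

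Part 1 proves the conjecture of [CDF+25]. All three ratios are optimal up to constant factors, by a combination of known tools that we record in Section 3.

**Claim 1.2.** *For every $d$, a navigable graph with $O(\min(d^2,\log n))\cdot\mathsf{OPT}(P)$ edges can be computed in expected polynomial time.*

Under randomized ETH, then, a ratio of $o(\log n)$ is attainable when $d=o(\sqrt{\log n})$ and unattainable when $d=\Omega(\sqrt{\log n})$.

Part 2 cannot be strengthened to NP-hardness unless ETH fails. Optimal out-degrees are at most $3^d$ (Claim 3.1), so in dimension $o(\log n)$ exhaustive search finds the optimum in time $2^{n^{o(1)}}$. For the same reason, the dimension in part 1 is optimal up to a constant factor under ETH.

**Related Work.** Our main step is a lower bound for geometric set cover. For halfspaces in $\mathbb R^D$, rounding with $\varepsilon$-nets gives ratio $O(D\log\mathsf{OPT})$ [BG95, ERS05]. Pach and Tardos [PT13] and Kupavskii, Mustafa and Pach [KMP16] showed that the underlying bounds on net size are tight. Those results limit the rounding method but do not rule out other algorithms.

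On the computational side, Chan and Grant [CG14] proved APX-hardness for halfspaces in $\mathbb R^4$. Elbassioni, Gajjala and Ray [EGR26] recently excluded every constant factor for hitting halfspaces in $\mathbb R^6$. Bhore, Chan and Manurangsi [BCM26] proved hardness of $(1-1/e+\varepsilon)$-approximation for maximum coverage by boxes, in a dimension depending on $\varepsilon$. Kumar, Arya and Ramesh [KAR00] obtained logarithmic hardness for abstract set systems whose sets pairwise share at most one element.

We need a gap that multiplies the two factors in the $\varepsilon$-net bound. Theorem 2 and Lemma 5.1 give a quasi-polynomial reduction to covering by $m=2^{O(t)}$ halfspaces in dimension $D=O(t)$, with gap $\Omega(t^2)=\Omega(D\log m)$.

## 2 Technical Overview

### 2.1 Covering by Boxes

We start from the set cover gadget of Lund and Yannakakis [LY94]. For an edge of a Label Cover instance, an element assigns every possible label to one of the two endpoints. We say that it *exposes* the label on that side. The element is covered if an endpoint buys a label exposed on its side. Two agreeing labels cover all such elements, while two disjoint lists of labels miss one.

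For a gap of $K$, an element needs about $K$ bits of freedom. We must fit these bits into about $K/t$ coordinates of $t$ bits each, while using only $2^{O(t)}$ boxes. There are three ingredients.

**Masked keys.** A box belongs to a vertex, but the label it tests depends on the edge. We give each bit of a label two keys, as in Yao's garbled circuits [Yao86]. The XOR of the keys selected by a label is a masked hash of its projection along the edge. The box specifies the keys and never needs to know the edge.

**Tables in two coordinates.** Start with a random $t$-bit string and XOR a table onto it, one entry at a time. Each intermediate state consists of a prefix of the final string and a suffix of the initial one. A dyadic rectangle can therefore test one entry together with the state at that moment. This geometry is inspired by the rectangles of [PT13].

To escape a cheap family of boxes, we decide each entry after looking at the state. The decision ignores the one bit that it controls, as in a round of a Feistel cipher. Every step is then a permutation, so the state remains uniform despite the adaptive choices.

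**Retrying in smaller tables.** An attempt to expose a group of labels fails with a small constant probability. We split the failed groups and try again in a table with half as many slots, in the manner of multilevel hashing [BK90]. The table sizes, and the costs of the intended solution, form convergent series. This avoids a loss of $\log K$ in the gap.

### 2.2 From Covering to Navigation

As in [CDF+25, KPW25], we create many source points that must all solve one set cover instance. In those papers the sources are at exactly equal distance from each element. Once such ties are broken, a source can cover an element by linking to a slightly closer source.

We index the sources by a grid and make a copy of every element for each of a family of lines in the grid. For a given copy, the sources on its line are closer than all other sources. Each source lies on many lines and shares at most one of them with any other source. A few links between sources therefore leave a whole copy of the instance uncovered.

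## 3 Preliminaries

**Notation.** Let $\mathsf{OPT}_p$ be the least out-degree of $p$ in a navigable graph. The conditions on different vertices are independent, so $\mathsf{OPT}(P)=\sum_p\mathsf{OPT}_p$. For a set system $(U,\mathcal F)$, let $\operatorname{cov}(U,\mathcal F)$ be the size of a smallest cover.

**Dyadic Boxes.** In Section 4, a *point* is a tuple of binary strings, with a fixed length for each coordinate. A *box* specifies a prefix in every coordinate and contains the points that have all these prefixes. A coordinate is *partial* for a box if its prefix is neither empty nor of full length.

### 3.1 Degrees and the Upper Bound

The following bound is the sparse neighborhood graph argument of Arya and Mount [AM93].

**Claim 3.1.** *For every $p\in P\subset\mathbb R^d$, we have $\mathsf{OPT}_p\le3^d$.*

*Proof.* Scan the other points by increasing distance from $p$. Link $p$ to $q$ unless an earlier neighbor is strictly closer to $q$ than $p$ is. This gives a valid out-neighborhood.

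If $q'$ is linked before $q$, then $\|q-q'\|\ge\|q-p\|\ge\|q'-p\|$, so the angle $qpq'$ is at least $60^\circ$. The unit vectors from $p$ towards its neighbors are thus at mutual distance at least $1$. Open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$. Comparing volumes gives the bound. ∎

*Proof of Claim 1.2.* An out-neighborhood of $p$ is a subset of $P$ that hits, for each $q\ne p$, the open ball with center $q$ and radius $\|p-q\|$. Solve the linear relaxation of this hitting set problem, and let $z\le\mathsf{OPT}_p$ be its value. After normalization, the solution is a distribution that gives each of these balls mass at least $1/z$.

Balls have VC dimension $O(d)$. By the $\varepsilon$-net theorem [HW87], $O(dz\log(2dz))$ independent samples hit all balls of mass at least $1/z$ with probability at least $1/2$. By Claim 3.1, this is $O(d^2)\,\mathsf{OPT}_p$ samples. Repeat until the sample is valid. Then return the smaller of the sample and the greedy $O(\log n)$-approximate cover. ∎

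### 3.2 Label Cover with Substring Constraints

A *substring game* consists of the following data:

- a bipartite multigraph $(V_0,V_1,E)$ without isolated vertices, and integers $M'\le M$;
- a set $\Sigma_v\subseteq\{0,1\}^M$ of allowed labels for each vertex $v$;
- an injection $\iota_{e,i}:[M']\to[M]$ for each edge $e$ and side $i\in\{0,1\}$.

Put $\pi_{e,i}(\sigma)=(\sigma_{\iota_{e,i}(l)})_{l\in[M']}$. A labeling gives allowed labels to some of the vertices. It satisfies $e=(v_0,v_1)$ if the endpoints have labels $\sigma_0,\sigma_1$ with $\pi_{e,0}(\sigma_0)=\pi_{e,1}(\sigma_1)$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

**Lemma 3.2.** *For all large $t$, a 3CNF formula $\varphi$ with at most $2^t$ clauses can be transformed in time $2^{O(t)}$ into a substring game with $M=O(\sqrt t)$. Its value is $1$ if $\varphi$ is satisfiable and at most $t^{-10}$ otherwise.*

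Appendix A derives this from theorems of Moshkovitz and Raz [MR10] and Dinur and Steurer [DS14].

## 4 Hardness of Covering by Boxes

**Theorem 2.** *There is a constant $c_0>0$ with the following property. Let $t$ be large, let $K$ be a power of two with $t\le K\le t^2$, and let $\varphi$ be a 3CNF formula with at most $2^t$ clauses. In time $2^{O(K)}$ one can construct a number $\tau_0$, a nonempty point set $U$, and a family $\mathcal F$ of boxes covering $U$, such that:*

1. *there are $O(\sqrt t+K/t)$ coordinates, each of length $O(t)$;*
2. *$|U|\le2^{O(K)}$, $|\mathcal F|\le2^{O(t)}$, and every box has at most three partial coordinates;*
3. *$\operatorname{cov}(U,\mathcal F)\le\tau_0$ if $\varphi$ is satisfiable, and $\operatorname{cov}(U,\mathcal F)>c_0K\tau_0$ otherwise.*

We build a weighted instance from the game of Lemma 3.2, and remove the weights in Section 4.4.

### 4.1 The Construction

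**Cells and slots.** Let $\kappa=\log K$. An *address* is a string in $\{0,1\}^{5\kappa}$. There are *stages* $r=0,\dots,\kappa$. An *$r$-cell* is a string of length $\kappa+4r$, and $y|_r$ denotes the $r$-cell that is a prefix of the address $y$. There are $K$ cells at stage $0$, and each cell has $16$ extensions at the next stage.

Write an $r$-cell as $\omega=(\omega',\omega'')$, where $|\omega'|=\kappa-r$ and $|\omega''|=5r$. A *seed* for stage $r$ is a $(\kappa-r+12)\times5r$ matrix $A$ over $\mathbb F_2$. Define
$$\operatorname{slot}_A(\omega)=(\omega',0^{12})\oplus A\omega'',\qquad \operatorname{dig}(\omega)=\omega''.$$
The number of possible slots is $Q_r=2^{12-r}K$. We use two facts.

- **(H1)** Given $A$, a cell is determined by its slot and its digit.
- **(H2)** For uniform $A$, two distinct $r$-cells have the same slot with probability at most $1/Q_r$.

For (H2), distinct cells with equal digits never share a slot, and for unequal digits the XOR of the two slots is uniform.

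**Tables.** A stage-$r$ *table* $T$ assigns to each slot a symbol in $\Gamma_r=\{0,1\}\times\{0,1\}^{5r}$. The first bit of a symbol is its *flag*. Given the seed $A$, the table *exposes* $\omega$ if
$$T[\operatorname{slot}_A(\omega)]=(1,\operatorname{dig}(\omega)).$$

Cut the slots into consecutive *blocks* of $\lceil t/(5r+1)\rceil$ slots, the last possibly shorter. Consider a block with entries $T_1,\dots,T_w$. A *pad* for it is a string $R\in\Gamma_r^w$. The *state* at its $j$th slot is
$$\xi^{(j)}=(R_1\oplus T_1,\dots,R_{j-1}\oplus T_{j-1},\,R_j,\dots,R_w).$$
We store the block as two strings of $O(t)$ bits:
$$X=(R_1\oplus T_1,\dots,R_w\oplus T_w),\qquad Y=(R_w,\dots,R_1).$$
The next observation is immediate from these definitions.

**Observation 4.1.** *Let $\xi\in\Gamma_r^w$ and $g\in\Gamma_r$. Then $\xi^{(j)}=\xi$ and $T_j=g$ hold if and only if $X$ begins with $(\xi_1,\dots,\xi_{j-1},\xi_j\oplus g)$ and $Y$ begins with $(\xi_w,\dots,\xi_j)$.*

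**Headers and keys.** A *header* consists of an edge $e=(v_0,v_1)$, addresses $\alpha_l$ for $l\in[M']$, and addresses $z_{i,j}$ for $i\in\{0,1\}$ and $j\in[M]$. It defines
$$h(s)=\bigoplus_{l:\,s_l=1}\alpha_l\quad(s\in\{0,1\}^{M'}),\qquad z_i=\bigoplus_{j}z_{i,j}.$$
It also defines $4M$ *keys*:
$$k_{i,j,0}=z_{i,j},\qquad k_{i,j,1}=\begin{cases}z_{i,j}\oplus\alpha_l&\text{if }j=\iota_{e,i}(l),\\ z_{i,j}&\text{if $j$ is not in the image of }\iota_{e,i}.\end{cases}$$
A label $\sigma$ selects the key vector $k_i(\sigma)=(k_{i,j,\sigma_j})_{j\in[M]}$. Writing $\bigoplus k$ for the XOR of the entries of a key vector, we have
$$\bigoplus k_i(\sigma)=h(\pi_{e,i}(\sigma))\oplus z_i.\tag{1}$$

**Points.** A *configuration* consists of a header, a seed $A_r$ for each stage, a table $T^{i,r}$ for each side and stage, and a pad for each block of each table. It is *valid* if
$$\text{for every address $y$ there are $i,r$ such that $T^{i,r}$ exposes $(y\oplus z_i)|_r$.}$$
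Each valid configuration gives a point of $U$. Its coordinates are the names of $v_0$ and $v_1$, the $4M$ keys, the $\kappa+1$ seeds, and the strings $X,Y$ of every block. Valid configurations exist, since $T^{0,0}$ can expose all $0$-cells.

The tables hold $2\sum_rQ_r(5r+1)=O(K)$ bits in $O(\kappa+K/t)$ blocks. So there are $O(\sqrt t+K/t)$ coordinates, each of length $O(t)$. The header and seeds take $O(t+M\kappa+\kappa^3)=O(t)$ bits. We can therefore list $U$ in time $2^{O(K)}$.

**Boxes.** Choose a vertex $v\in V_i$, a label $\sigma\in\Sigma_v$, a stage $r$, a vector $k$ of $M$ addresses, and a stage-$r$ seed $A$. Let $\omega=(\bigoplus k)|_r$. Let $\xi\in\Gamma_r^w$, where $w$ is the length of the block containing $\operatorname{slot}_A(\omega)$. The box $B(v,\sigma,r,k,A,\xi)$ contains the point of a configuration exactly when:

- $v_i=v$, $k_i(\sigma)=k$ and $A_r=A$;
- $T^{i,r}$ exposes $\omega$, and its state at $\operatorname{slot}_A(\omega)$ is $\xi$.

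The first condition fixes whole coordinates. By Observation 4.1, the second fixes prefixes of two coordinates. So this is a box with at most two partial coordinates.

Its weight is
$$2^{-r}\cdot\frac{\deg v}{|E|}\cdot\Pr[(k,A,\xi)],$$
where the probability refers to drawing $k$, then $A$, then $\xi$ uniformly from their ranges. To ensure that a cover exists, we also add the box containing everything, with weight $K$. There are $2^{O(t)}$ boxes, and all weights lie between $2^{-O(t)}$ and $K$.

### 4.2 Completeness

**Lemma 4.2.** *If the game has value $1$, then $U$ has a cover of weight at most $4$.*

*Proof.* Let $(\sigma_v)$ satisfy every edge. Take all boxes $B(v,\sigma_v,r,k,A,\xi)$. Their total weight is $\sum_r2^{-r}\sum_v\deg(v)/|E|\le4$.

Consider a valid configuration with edge $e=(v_0,v_1)$. Let $s=\pi_{e,0}(\sigma_{v_0})=\pi_{e,1}(\sigma_{v_1})$. Validity, applied to $y=h(s)$, gives $i$ and $r$ such that $T^{i,r}$ exposes $(h(s)\oplus z_i)|_r$. By (1), this cell is $(\bigoplus k_i(\sigma_{v_i}))|_r$. The point therefore lies in $B(v_i,\sigma_{v_i},r,k_i(\sigma_{v_i}),A_r,\xi)$, where $\xi$ is the state at the slot of that cell. ∎

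### 4.3 Soundness

Set $\theta=2^{-9}$ and $\gamma=2^{-15}$.

**Lemma 4.3.** *If the game has value at most $t^{-10}$, then no family of weight at most $\gamma K$ covers $U$.*

*Proof outline.* Fix a family $\mathcal C$ of weight at most $\gamma K$. It does not include the box of weight $K$. We first show that, for a random header, few cells carry much of the weight of $\mathcal C$ on both sides. We then give a random procedure that fills the tables while avoiding $\mathcal C$, and show that it succeeds with positive probability.

#### 4.3.1 Few Cells Are Contested

Define
$$\mu_r(v,\sigma,k)=\Pr_{A,\xi}[B(v,\sigma,r,k,A,\xi)\in\mathcal C],$$
$$p_r(v,\sigma)=\mathbb E_k\,\mu_r(v,\sigma,k),\qquad \lambda_r(v)=\sum_{\sigma\in\Sigma_v}p_r(v,\sigma).$$
The weight of $\mathcal C$ is the average, over edges $(v_0,v_1)$, of $\sum_r2^{-r}(\lambda_r(v_0)+\lambda_r(v_1))$. Call an edge *cheap* if this sum is at most $4\gamma K$. By Markov's inequality, at least $3/4$ of the edges are cheap. Both endpoints of a cheap edge satisfy
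$$\lambda_r(v_i)\le\Lambda_r:=2^{r+2}\gamma K\qquad\text{for all }r.$$

Given a header, the *load* of an $r$-cell $\omega$ on side $i$ is
$$L_{i,r}(\omega)=\sum_{\substack{\sigma\in\Sigma_{v_i}\\ h(\pi_{e,i}(\sigma))|_r=\omega}}\mu_r(v_i,\sigma,k_i(\sigma)).$$
The cell is *contested* if both loads exceed $\theta$. Let $Z_r$ be the number of contested $r$-cells if $e$ is cheap, and $0$ otherwise.

**Claim 4.4.** *For a uniformly random header, $\mathbb E Z_r\le2^{-7}K4^{-r}$.*

*Proof.* The number of contested cells is at most $\theta^{-2}\sum_\omega L_{0,r}(\omega)L_{1,r}(\omega)$. Fix $e$ and expand this sum over pairs of labels $(\sigma_0,\sigma_1)$. Put $s_i=\pi_{e,i}(\sigma_i)$.

For every value of the $\alpha_l$, the vectors $k_0(\sigma_0)$ and $k_1(\sigma_1)$ are independent and uniform, because the $z_{i,j}$ are. If $s_0\ne s_1$, then $h(s_0)\oplus h(s_1)$ is uniform over the choice of the $\alpha_l$. Hence
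$$\mathbb E\Big[\sum_\omega L_{0,r}(\omega)L_{1,r}(\omega)\,\Big|\,e\Big]\le\frac{\lambda_r(v_0)\lambda_r(v_1)}{16^rK}+a_r(e),$$
where
$$a_r(e)=\sum_{(\sigma_0,\sigma_1):\,s_0=s_1}p_r(v_0,\sigma_0)\,p_r(v_1,\sigma_1).$$

To bound $a_r$, label the vertices independently. A vertex $v$ with $\lambda_r(v)\le\Lambda_r$ receives $\sigma$ with probability $p_r(v,\sigma)/\Lambda_r$. In all remaining cases a vertex stays unlabeled. A cheap edge is then satisfied with probability $a_r(e)/\Lambda_r^2$. The value of the game is at most $t^{-10}\le K^{-5}\le1/(16^rK)$, so
$$\mathbb E_e\big[\mathbf 1_{e\text{ cheap}}\,a_r(e)\big]\le\frac{\Lambda_r^2}{16^rK}.$$
Altogether,
$$\mathbb EZ_r\le\frac{2\Lambda_r^2}{\theta^2\,16^rK}=32\Big(\frac\gamma\theta\Big)^2K4^{-r}=2^{-7}K4^{-r}.\qquad∎$$

#### 4.3.2 Finding an Uncovered Point

The following procedure is used only in the analysis. The set $W_r$ holds the cells still waiting to be exposed at stage $r$.

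---

**Algorithm 1: Escape$(\mathcal C)$**

1. Draw a uniform header. If its edge is not cheap, return FAIL. Let $W_0$ be the set of all $0$-cells.
2. For $r=0,\dots,\kappa$:

   **(a)** If $|W_r|>\theta Q_r$, return FAIL.

   **(b)** Assign each uncontested $\omega\in W_r$ to the first side $i$ with $L_{i,r}(\omega)\le\theta$. Draw a uniform seed $A_r$. The cell $\omega$ requests the slot $\operatorname{slot}_{A_r}(\omega\oplus z_i|_r)$ of $T^{i,r}$. It *owns* this slot if no other cell requests the same slot of the same table.

   **(c)** For each side $i$ and each block of $T^{i,r}$, draw a uniform pad and fill the slots in order. A slot without an owner gets the zero symbol.

   A slot owned by $\omega$ is *blocked* if $\mathcal C$ contains a box $B(v_i,\sigma,r,k_i(\sigma),A_r,\xi)$ such that $h(\pi_{e,i}(\sigma))|_r=\omega$ and $\xi$ agrees with the current state outside the flag bit of this slot.

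   If the slot is blocked, write $(0,\operatorname{dig}(\omega\oplus z_i|_r))$. Otherwise write $(1,\operatorname{dig}(\omega\oplus z_i|_r))$ and declare $\omega$ *done*.

   **(d)** Let $F_r$ be the set of cells in $W_r$ that are not done. If $r<\kappa$, let $W_{r+1}$ consist of the $16$ extensions of each cell in $F_r$.
3. If $F_\kappa\ne\varnothing$, return FAIL. Otherwise return the configuration.

---

**Claim 4.5.** *A configuration returned by Algorithm 1 is valid, and its point lies in no box of $\mathcal C$.*

*Proof.* Let $y$ be an address. Then $y|_0\in W_0$, and $y|_r\in F_r$ implies $y|_{r+1}\in W_{r+1}$ for $r<\kappa$. Since $F_\kappa$ is empty, some $y|_r$ is done, say on side $i$. Then $T^{i,r}$ exposes $(y\oplus z_i)|_r$. This proves validity.

Suppose that $B(v,\sigma,r,k,A,\xi)\in\mathcal C$ contains the point, with $v\in V_i$. Then $v=v_i$, $k=k_i(\sigma)$ and $A=A_r$. Let $\omega=h(\pi_{e,i}(\sigma))|_r$. By (1), $T^{i,r}$ exposes $\omega\oplus z_i|_r$, and the state at its slot is $\xi$.

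That slot has flag $1$, so it has an owner and was not blocked. By (H1), the owner is $\omega$. But then this very box blocks the slot, a contradiction. ∎

**Claim 4.6.** *Condition on all choices made before step 2(c) of stage $r$. Then the state at any given slot of $T^{i,r}$ is uniformly distributed.*

*Proof.* The state at the first slot of a block is the pad, which is uniform. Consider the passage from $\xi^{(j)}$ to $\xi^{(j+1)}$. It XORs the digit of the $j$th symbol with a string that is fixed by the conditioning. It also XORs the flag of that symbol with a function of the *other* bits of $\xi^{(j)}$.

This map is a bijection: one first undoes the change to the digit, then recomputes the function and undoes the change to the flag. A bijection preserves the uniform distribution. ∎

*Proof of Lemma 4.3.* By Claim 4.5, it suffices to show that Algorithm 1 fails with probability less than one. Regard $W_r$ and $F_r$ as empty if the algorithm stops before defining them.

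Condition on a history that passes step 2(a) of stage $r$. Let $\omega\in W_r$ be uncontested and assigned to side $i$. By (H2), it fails to own its slot with probability at most $|W_r|/Q_r\le\theta$.

Next we bound the probability that $\omega$ owns a blocked slot. The seed is uniform. Given the seed, the state at the requested slot is uniform by Claim 4.6, and so is that state with the flag bit flipped. A union bound over these two strings and over $\sigma$ gives probability at most $2L_{i,r}(\omega)\le2\theta$. Therefore
$$\mathbb E|F_r|\le\mathbb EZ_r+3\theta\,\mathbb E|W_r|.$$

We have $|W_0|\le K$. If $\mathbb E|W_r|\le K4^{-r}$, then Claim 4.4 gives
$$\mathbb E|F_r|\le\Big(\frac4{512}+\frac3{512}\Big)K4^{-r}\le\frac{K4^{-r}}{64}.$$
For $r<\kappa$, it follows that $\mathbb E|W_{r+1}|=16\,\mathbb E|F_r|\le K4^{-r-1}$. By induction, both bounds hold at every stage.

Step 1 fails with probability at most $1/4$. By Markov's inequality, step 2(a) ever fails with probability at most
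$$\sum_r\frac{K4^{-r}}{\theta Q_r}=\sum_r2^{-r-3}\le\frac14.$$
Step 3 fails with probability at most $\mathbb E|F_\kappa|\le1/64$. The total is less than one. ∎

### 4.4 Removing the Weights

*Proof of Theorem 2.* Round every weight up to a power of two. By Lemmas 4.2 and 4.3, the minimum weight of a cover is now at most $8$ if $\varphi$ is satisfiable, and more than $\gamma K$ otherwise. Multiply all weights by a power of two $J=2^{O(t)}$, so that each box $B$ has weight $2^{\ell_B}$ for an integer $0\le\ell_B\le\ell=O(t)$.

Add a coordinate of length $\ell$, and replace $U$ by $U\times\{0,1\}^\ell$. Replace each $B$ by $2^{\ell_B}$ boxes, one for each prefix of length $\ell_B$ in the new coordinate.

A weighted cover gives an unweighted cover of the same cost. Conversely, take an unweighted cover and a uniform $u\in\{0,1\}^\ell$. The chosen boxes whose new prefix matches $u$ give a cover of the old instance. Its expected weight equals the size of the unweighted cover. The two optima are thus equal, and the theorem holds with $\tau_0=8J$ and $c_0=\gamma/8$. ∎

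## 5 Hardness for Navigable Graphs

### 5.1 From Boxes to Halfspaces

A *$(D,\rho)$-representation* of $(U,\mathcal F)$, for a positive integer $\rho$, consists of vectors $f(S),g(x)\in\mathbb Z^D$ of norm at most $\rho$ such that
$$\langle f(S),g(x)\rangle\ge1\ \text{ if }x\in S,\qquad\langle f(S),g(x)\rangle\le-1\ \text{ if }x\notin S.$$

**Lemma 5.1.** *The instance of Theorem 2 has a $(D,\rho)$-representation with $D=O(t)$ and $\rho=2^{O(t)}$, computable in time $2^{O(K)}$.*

*Proof.* For a binary string $u$, let $\nu(u)=\sum_ju_j8^{-j}$. If the box $S$ has a nonempty prefix $u$ in coordinate $a$, put
$$\epsilon_a=8^{|u|}\big(\nu(x_a)-\nu(u)\big).$$
If $x_a=u$, then $\epsilon_a=0$. If $u$ is a proper prefix of $x_a$, then $|\epsilon_a|\le1/7$. Otherwise the strings first differ at some position $j\le|u|$, and $|\epsilon_a|\ge8^{|u|-j}\cdot6/7\ge6/7$.

Let $\Phi=2-8\sum_a\epsilon_a^2$, summing over the coordinates with nonempty prefix. There are at most three partial coordinates, so $\Phi\ge2-24/49>1$ if $x\in S$. If $x\notin S$, then $\Phi\le2-288/49<-1$.

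Let $L=O(t)$ bound the string lengths, and put $\hat x_a=8^L\nu(x_a)\in\mathbb Z$. Let $g(x)$ list the number $1$ and all the numbers $\hat x_a$ and $\hat x_a^2$. Then $64^L\Phi$ is a linear form in $g(x)$. Its coefficients are integers of magnitude $2^{O(t)}$ that depend only on $S$. They form $f(S)$. ∎

### 5.2 From Halfspaces to Point Sets

**Theorem 3.** *Let $\mathcal F$ consist of $m\ge2$ sets covering $U\ne\varnothing$, given with a $(D,\rho)$-representation. There are $d_0=O(D+\log m)$ and $n_0=(m|U|3^{d_0})^{O(1)}$ with the following property. For every $n\ge n_0$, one can compute in time $\operatorname{poly}(n,\log\rho)$ an integer $H\ge1$ and a set $P\subset\mathbb Z^{d_0}$ of $n$ points in general position, with coordinates of magnitude $(n\rho)^{O(1)}$, such that*
$$H^2\operatorname{cov}(U,\mathcal F)\le\mathsf{OPT}(P)\le6H^2\operatorname{cov}(U,\mathcal F).$$

We build two configurations of integer points and then combine them.

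**A single source.** Choose vectors $c_S\in\{-1,1\}^{d_1}$, one for each set, with pairwise Hamming distances greater than $d_1/3$. The greedy Gilbert–Varshamov construction does this with $d_1=O(\log m)$ in time $m^{O(1)}$. For each $x\in U$, fix a set $S(x)$ containing it. Define
$$p_S=(0,\ f(S),\ 3\rho),\qquad q_x=(20\rho^3c_{S(x)},\ 10\rho^2g(x),\ 0).$$
The origin plays the role of the source.

**Claim 5.2.** *The following hold.*

- *(a) $\|p_S-q_x\|<\|q_x\|$ if $x\in S$, and $\|p_S-q_x\|>\|q_x\|$ otherwise.*
- *(b) $\|q_{x'}-q_x\|>\|q_x\|$ if $S(x')\ne S(x)$.*
- *(c) $\|p_{S'}-p_S\|<\|p_S\|$ for all $S,S'$.*

*Proof.* For (a), we have $\|p_S-q_x\|^2-\|q_x\|^2=\|p_S\|^2-20\rho^2\langle f(S),g(x)\rangle$ and $\|p_S\|^2\le10\rho^2$. For (b),
$$\|q_{x'}-q_x\|^2>\tfrac43\cdot400\rho^6d_1\ge400\rho^6d_1+100\rho^6\ge\|q_x\|^2.$$
In (c), the left side is at most $2\rho$ and the right side is at least $3\rho$. ∎

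**A grid of sources.** Let $H$ be the largest integer with $H^2+2m^2|U|H+m\le n$. Let $\mathcal L$ consist of the $2m^2H$ lines $u_2=au_1+b$ with integers $1\le a\le m$ and $-mH<b\le mH$. Each $u\in[H]^2$ lies on exactly $m$ of these lines, and two grid points share at most one.

Put $\Delta=2H^2$. For $u\in[H]^2$, and for $\ell\in\mathcal L$ with slope $a$ and intercept $b$, define
$$s_u=(\Delta u_1,\ \Delta u_2,\ u_1^2,\ u_1u_2,\ u_2^2),\qquad \psi_\ell=-3H^4\,(2ab,\ -2b,\ \Delta a^2,\ -2\Delta a,\ \Delta).$$

**Claim 5.3.** *The following hold for $u,u'\in[H]^2$.*

- *(a) If $u\in\ell$ and $u'\notin\ell$, then $\|s_u-\psi_\ell\|<\|s_{u'}-\psi_\ell\|$.*
- *(b) If $u\ne u'$, then one of the at most four grid neighbors $u''$ of $u$ satisfies $\|s_{u''}-s_{u'}\|<\|s_u-s_{u'}\|$.*

*Proof.* Expanding the inner product gives
$$\|s_u-\psi_\ell\|^2=\|\psi_\ell\|^2-12H^6b^2+12H^6(u_2-au_1-b)^2+\|s_u\|^2.$$
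Since $\|s_u\|^2\le11H^6$, part (a) follows.

For (b), move $u$ one step towards $u'$ in a coordinate where they differ. The contribution of the first two coordinates to the squared distance drops by at least $\Delta^2=4H^4$. The last three coordinates always contribute between $0$ and $3H^4$. ∎

**The point set.** We use the following operation twice. Given a list of integer points, multiply them by an integer $Z$ and append further coordinates, where the appended vectors have diameter less than $Z$. Every strict inequality between two old distances survives, because old squared distances are integers. Two equal old distances are compared according to the appended coordinates.

First take an integer $Z=n^{O(1)}$ greater than the diameter of $\{0\}\cup\{s_u\}\cup\{\psi_\ell\}$. Form:

- a *source* $(0,s_u)$ for each $u\in[H]^2$;
- a *set point* $(Zp_S,0)$ for each $S\in\mathcal F$;
- an *element point* $(Zq_x,\psi_\ell)$ for each $x\in U$ and $\ell\in\mathcal L$.

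Add copies of one set point until the list has exactly $n$ entries.

Now let $\eta_1,\dots,\eta_n<3n^2$ be the first $n$ nonnegative integers whose base-three digits are all $0$ or $1$. They contain no three-term arithmetic progression. Multiply all points by $3n^2$ and append $\eta_j$ to the $j$th point. The result is $P$, in dimension $d_0=d_1+D+7$.

The points of $P$ are distinct. If point $i$ were equidistant from two other points $j$ and $j'$, then $|\eta_i-\eta_j|=|\eta_i-\eta_{j'}|$, which gives a progression. So $P$ is in general position. All the comparisons in Claims 5.2 and 5.3 hold for the corresponding points of $P$, with any source in place of the origin.

**Lemma 5.4.** *Every source $p$ satisfies $\operatorname{cov}(U,\mathcal F)\le\mathsf{OPT}_p\le\operatorname{cov}(U,\mathcal F)+4$.*

*Proof.* Let $p$ correspond to $u\in[H]^2$. For the upper bound, link $p$ to its grid neighbors and to the set points of a minimum cover, which is nonempty. These edges make progress towards all element points by Claim 5.2(a), all set points by Claim 5.2(c), and all other sources by Claim 5.3(b).

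For the lower bound, suppose that $p$ has a valid out-neighborhood $\mathcal N$ with $|\mathcal N|<\operatorname{cov}(U,\mathcal F)\le m$. Every other source lies on at most one of the $m$ lines through $u$. So one such line $\ell$ contains no source of $\mathcal N$.

For each $x\in U$, some member of $\mathcal N$ is closer than $p$ to the element point of $(x,\ell)$. By Claim 5.3(a), this member is not a source. If it is a set point for $S$, then $x\in S$ by Claim 5.2(a). If it is the element point of $(x',\ell')$, then $S(x')=S(x)\ni x$ by Claim 5.2(b).

Replace each set point of $\mathcal N$ by its set, and each element point $(x',\ell')$ by $S(x')$. This gives a cover of size at most $|\mathcal N|$, a contradiction. ∎

*Proof of Theorem 3.* The lower bound follows by summing Lemma 5.4 over the $H^2$ sources.

Let $H_0=8m^2|U|3^{d_0}$ and $n_0=3H_0^2$. Then $n\ge n_0$ implies $H\ge H_0$. By maximality of $H$, the number of points that are not sources is
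$$n-H^2<2H+1+2m^2|U|(H+1)+m\le8m^2|U|H.$$
By Claim 3.1, these points need at most $H_0H\le H^2$ edges in total. Hence
$$\mathsf{OPT}(P)\le H^2\big(\operatorname{cov}(U,\mathcal F)+5\big)\le6H^2\operatorname{cov}(U,\mathcal F).$$
The bounds on the coordinates and on the running time follow from the explicit formulas. ∎

### 5.3 Proofs of the Main Results

*Proof of Theorem 1.* Compose Theorem 2, Lemma 5.1 and Theorem 3. For an absolute constant $C_1$, the resulting parameters satisfy $d_0\le C_1t$ and $n_0\le2^{C_1K}$.

Set $t=\lfloor d/(2C_1)\rfloor$. If $C$ is large enough, then $t$ is large and $N\le2^t$. Let $K$ be the largest power of two not exceeding
$$\min\big(t^2,\ (\log n)/C_1\big).$$
Since $\log n\ge d$, this minimum is at least $2t$. Thus $t\le K\le t^2$ and $K=\Omega(\min(d^2,\log n))$. Also $d_0\le d$ and $n_0\le n$.

Construct $P$, append zero coordinates to reach dimension $d$, and put $\tau=6H^2\tau_0$. If $\varphi$ is satisfiable, then $\mathsf{OPT}(P)\le\tau$. Otherwise,
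$$\mathsf{OPT}(P)>H^2c_0K\tau_0=\frac{c_0K}{6}\,\tau.$$
Both $2^{O(K)}$ and $\rho$ are $n^{O(1)}$, which gives the bounds on time and coordinates. ∎

*Proof of Corollary 1.1.* An algorithm with ratio $c\min(d^2,\log n)$ distinguishes the two cases of Theorem 1.

For part 1, take $d=\lceil C\log N\rceil$ and $n=2^d=N^{O(1)}$. For part 2, take the same $d$ and $n=2^{d^2}=N^{O(\log N)}$.

For part 3, take $n=2^{\lceil N^{1/4}\rceil}$ and $d'=\min(d(n),\log n)$. For large $N$ we have $d'\ge C\log N$. Apply Theorem 1 in dimension $d'$ and append zero coordinates. The gap is $c\min(d'^2,\log n)=c\min(d(n)^2,\log n)$. A formula on $v$ variables has $N=O(v^3)$ distinct clauses, so a polynomial-time algorithm with this ratio would decide it in time $2^{O(v^{3/4})}$. ∎

### 5.4 Concluding Remarks

The lower bounds concern the total number of edges. They therefore also apply to algorithms that approximate every out-degree at once, such as that of [CDF+25]. We have not treated the objective of minimizing only the maximum degree. Our tight bound also does not cover dimensions below a large multiple of $\log\log n$, and in particular it makes no claim about fixed $d$.

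## Appendix A: Substring Games with Short Labels

A *projection game* is a bipartite multigraph $(\mathcal A,\mathcal B,E)$ with a map $\pi_e$, possibly partial, on each edge. A labeling satisfies $e=(a,b)$ if $\pi_e$ sends the label of $a$ to the label of $b$. We use three known results.

1. **Low-error PCP [MR10].** For $\varepsilon=\varepsilon(N)>0$, 3SAT instances of size $N$ reduce to projection games with $N^{1+o(1)}\operatorname{poly}(1/\varepsilon)$ edges and labels of $\operatorname{poly}(1/\varepsilon)$ bits. The value is $1$ for satisfiable formulas and at most $\varepsilon$ otherwise. The reduction takes time polynomial in the size of the game and its alphabets. We only use $\varepsilon=(\log N)^{-\beta}$ for a small constant $\beta>0$.
2. **Parallel repetition [DS14, Corollary 1.3].** If a projection game has value at most $\delta$, its $k$-fold parallel repetition has value at most $(4\delta)^{k/4}$.
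3. **Expanders.** On any number of vertices, one can efficiently construct a $D_0$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $\sqrt\varepsilon$. Here $D_0=\operatorname{poly}(1/\varepsilon)$ does not depend on the number of vertices. One takes a power of a constant-degree expander with loops; see, for example, [Din07].

The conversion below combines the degree reduction and side-switching transformations of [MR10].

*Proof of Lemma 3.2.* Pad $\varphi$ to $2^t$ clauses and apply the first result with $\varepsilon=t^{-\beta}$. For each $b\in\mathcal B$, place an expander on the set $E_b$ of edges incident to $b$.

Define a new game with $V_0=E$ and $V_1=\mathcal A$, discarding isolated vertices. A label for $e\in E_b$ lists one $\mathcal A$-label for each of its $D_0$ expander neighbors $e'$. It is allowed if the corresponding maps $\pi_{e'}$ send all the listed labels to one common value. For each such $e'$, join $e$ to the $\mathcal A$-endpoint of $e'$, and require that endpoint's label to equal the listed one. This is a projection game in which every constraint compares substrings. It has value $1$ if the original game does.

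Suppose that the original value is at most $\varepsilon$, and fix a labeling of $\mathcal A$. Color each edge of $E_b$ by the image of the label of its $\mathcal A$-endpoint, when that image is defined. Let $\mu_s$ be the fraction of $E_b$ with color $s$, and put $m_b=\max_s\mu_s$. The average of $m_b$, weighted by $|E_b|$, is at most $\varepsilon$.

Let $f_s(e)$ be the fraction of the expander neighbors of $e$ that have color $s$. An allowed label for $e$ satisfies at most a $\max_sf_s(e)$ fraction of its new edges. The eigenvalue bound gives
$$\mathbb E_{e\in E_b}\max_sf_s(e)^2\le\sum_s\mathbb E_{e\in E_b}f_s(e)^2\le\sum_s(\mu_s^2+\varepsilon\mu_s)\le m_b+\varepsilon.$$
Averaging over $b$ and applying Cauchy–Schwarz, the new game has value at most $\sqrt{2\varepsilon}$.

Its labels have $\operatorname{poly}(1/\varepsilon)$ bits, which is at most $\sqrt t$ if $\beta$ is small enough. Repeat the game $k$ times in parallel, for a constant $k$ such that $(4\sqrt{2\varepsilon})^{k/4}\le t^{-10}$ for all large $t$. The constraints still compare substrings, the labels have $O(\sqrt t)$ bits, and the construction takes time $2^{O(t)}$. Finally, pad the labels on side $1$ with zeros so that both sides have the same length $M$. ∎
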